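\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Schatten--von Neumann Operators:\\ A Proof by Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tabaghi, de Hoop and Dokmani\'c bounded the Rademacher complexity of the
squared loss over a ball of $p$-Schatten--von Neumann operators, and deduced
that empirical risk minimization learns this ball from $N$ samples at rate
$N^{-\min\{1/2,1/p\}}$. We give a simpler proof of both statements, for all
$1\le p<\infty$ and with no loss in the constants. Thresholding the singular
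values splits an operator into a part of small operator norm, which needs no
probability, and a Hilbert--Schmidt part, which is handled by the
Cauchy--Schwarz inequality. This replaces the Schatten duality and the
dual-norm estimates for random operators on which earlier proofs rest. The
same lines bound the deviation of the empirical risk directly, so the learning
guarantee no longer needs symmetrization either.
\end{abstract}

\section{Introduction}

In regression between function spaces, the unknown is an operator on an
infinite-dimensional Hilbert space. A bound on its operator norm is too weak to
make it learnable. Tabaghi, de Hoop and Dokmani\'c \cite{THD} proved that a
bound on the $\ell^p$ norm of its singular values is enough, for any finite
$p$.

Their proof passes from the empirical risk to Rademacher sums by
symmetrization, and from these to Schatten norms of random operators by
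duality. This raises two questions:
\begin{enumerate}
\item Is the duality theory of the Schatten classes needed, or does Hilbert
space geometry suffice?
\item Can the empirical risk be compared with the true risk directly?
\end{enumerate}
One short lemma answers both. It reduces every $p$ to the elementary case $p=2$
by decomposing the hypothesis in a way that does not depend on the data.

\subsection{Related work}

The proof in \cite{THD} writes the loss in terms of traces and applies
H\"older's inequality for Schatten classes. It then estimates
$\E\|\sum_n\sigma_ny_nx_n^*\|_{S_q}$ for the conjugate exponent $q$, using a
convexity theorem for trace functionals and a comparison of Schatten norms in
rank at most $N$.

The simplest earlier proof that we know is due to Raman, Subedi and Tewari
\cite[Theorem~4 and Lemma~5]{RST}, who also treat online learning. They replace
the convexity theorem by standard inequalities. Three steps remain: duality
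between $S_p$ and $S_q$, the estimate of the $S_q$ norm of a random operator,
and symmetrization to return to the risk. We remove the first and the third.
The second shrinks to the fact that variances add in a Hilbert space, which the
earlier proofs also need. The only added ingredient is the scalar inequality of
arithmetic and geometric means. It is also noted in \cite{RST} that mirror
descent attains the same rate by the Clarkson--McCarthy inequality; that
argument concerns a different learner.

The tools used here are old. The case $p=2$ is the usual bound for linear
classes \cite{BM}; see Maurer \cite{Maurer} for classes of linear
transformations. Splitting at a threshold is the basic device of real
interpolation \cite{BL}. Montgomery-Smith \cite[Proposition~4.1]{MS} bounds
noncommutative Rademacher series by splitting singular values into a part
treated deterministically and a part treated in $\ell^2$. In learning theory,
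singular values are thresholded in \cite{Ledent,SI} to bound covering numbers
of matrix classes with $p\le2$. Our contribution is the observation that such a
splitting proves the theorem of \cite{THD} outright, constants included.

\section{Motivation}

The rate can be seen before any formal work. Let $p\ge2$, let the data have
norm at most one, and let the singular values of $A$ satisfy
$\sum_ks_k^p\le1$. Those below a level $\tau$ change $\ip{Ax}{y}$ by at most
$\tau$. The others form an operator of Hilbert--Schmidt norm at most
$\tau^{1-p/2}$, and over the Hilbert--Schmidt unit ball, sample averages of
$\ip{Ax}{y}$ converge uniformly at rate $N^{-1/2}$. The total error is
therefore of order
\[
\tau+\tau^{1-p/2}N^{-1/2},
\]
which equals $2N^{-1/p}$ at $\tau=N^{-1/p}$. The proof in
Section~\ref{sec:lemma} is this calculation with a soft threshold, which
removes the factor~$2$.

\section{Problem Statement and Main Result}

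Let $\cH_x$ and $\cH_y$ be separable Hilbert spaces, both real or both complex.
The samples $z_n=(x_n,y_n)$, $1\le n\le N$, are drawn independently from an
arbitrary probability measure $P$ on
\[
\cZ=\{(x,y)\in\cH_x\times\cH_y:\ \|x\|\le C_x,\ \|y\|\le C_y\}.
\]
For a compact operator $T$, let $\|T\|_{S_p}$ be the $\ell^p$ norm of its
singular values. Fix $1\le p<\infty$ and $B>0$, and let $\cT_p$ consist of the
compact $T:\cH_x\to\cH_y$ with $\|T\|_{S_p}\le B$. The loss, the risk and the
empirical risk of $T$ are
\[
f_T(x,y)=\|y-Tx\|^2,\qquad L(T)=\int f_T\,dP,\qquad
J(T)=\frac1N\sum_{n=1}^Nf_T(z_n).
\]
Let $\widehat T_N$ minimize $J$ over $\cT_p$. The result of \cite{THD} is that
the Rademacher complexity of the losses $f_T$ is at most
\begin{equation}\label{eq:rho}
\rho_N=\frac{C_y^2}{\sqrt N}
+N^{-\min\{\frac12,\frac1p\}}\bigl(B^2C_x^2+2BC_xC_y\bigr),
\end{equation}
and that $L(\widehat T_N)\le\inf_{\cT_p}L+O(N^{-\min\{1/2,1/p\}})$ with high
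probability. Formula \eqref{eq:rho} corrects a misprint, as explained in
Remark~\ref{rem:misprint}.

\section{Learnability Theorem}

\subsection{Preliminaries}

A compact operator has a singular value decomposition
$A=\sum_ks_kv_ku_k^*$, where $(u_k)$ and $(v_k)$ are orthonormal and $vu^*$
denotes the map $h\mapsto\ip{h}{u}v$. Its operator norm is $\sup_ks_k$. The
norm of the Hilbert--Schmidt class $S_2$ comes from the inner product
$\ip{A}{A'}_{S_2}=\sum_j\ip{Ae_j}{A'e_j}$, where $(e_j)$ is any orthonormal
basis. Taking $e_1$ parallel to $x$ shows that
\begin{equation}\label{eq:hs}
\ip{Ax}{w}=\ip{A}{wx^*}_{S_2},\qquad \|wx^*\|_{S_2}=\|w\|\,\|x\|.
\end{equation}

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of the
sample. For a bounded continuous function $\phi$ on $\cZ$, with scalar or
Hilbert space values, $\D\phi$ stands for either one of the two averages
\begin{equation}\label{eq:D}
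\frac1N\sum_{n=1}^N\sigma_n\phi(z_n),\qquad\qquad
\frac1N\sum_{n=1}^N\frac{\phi(z_n)-\int\phi\,dP}{2}.
\end{equation}
If $\|\phi\|\le C$ on $\cZ$, each is an average of $N$ independent, mean-zero
terms of norm at most $C$. The cross terms in $\E\|\D\phi\|^2$ vanish, so
\begin{equation}\label{eq:two}
\|\D\phi\|\le C\ \text{ always},\qquad
\E\|\D\phi\|\le\bigl(\E\|\D\phi\|^2\bigr)^{1/2}\le\frac{C}{\sqrt N}.
\end{equation}

\subsection{Rademacher Complexity and Learnability}

The Rademacher complexity and the uniform deviation of the loss class are
\[
R_N=\E\sup_{T\in\cT_p}\Bigl|\frac1N\sum_{n=1}^N\sigma_nf_T(z_n)\Bigr|,
\qquad
\Delta_N=\sup_{T\in\cT_p}|J(T)-L(T)|.
\]
These suprema, like those below, are Lipschitz in the sample and hence
measurable. The following statements are proved in Section~\ref{sec:proofs}.

\begin{theorem}[Learnability]\label{thm:learn}
Let $1\le p<\infty$ and $0<\delta<1$. With probability at least $1-\delta$,
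every empirical risk minimizer satisfies
\[
L(\widehat T_N)\le\inf_{T\in\cT_p}L(T)+4\rho_N
+(C_y+BC_x)^2\sqrt{\frac2N\log\frac1\delta}.
\]
\end{theorem}

This is the guarantee given by Theorems~1 and~2 of \cite{THD} together, with a
last term smaller by a factor of $\sqrt2$. The first inequality of the next
theorem is the main theorem of that paper.

\begin{theorem}[Vanishing Rademacher Complexity]\label{thm:rad}
For $1\le p<\infty$ and $N\ge1$,
\[
R_N\le\rho_N\qquad\text{and}\qquad\E\Delta_N\le2\rho_N.
\]
\end{theorem}

\begin{remark}\label{rem:misprint}
The bound printed in \cite[Theorem~2]{THD} has $C_y$ and $B^2C_x$ where
\eqref{eq:rho} has $C_y^2$ and $B^2C_x^2$. The proof there yields
\eqref{eq:rho}; the squares are lost in its last line. They cannot be omitted.
If $N=1$ and $P$ is a point mass with $\|x\|=C_x>0$ and $\|y\|=C_y>0$, then
$T=-Byx^*/(C_xC_y)$ gives $R_1=(C_y+BC_x)^2=\rho_1$. For $C_x,C_y\le1$,
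Theorem~\ref{thm:rad} implies the bound as printed.
\end{remark}

Both theorems rest on the following estimate.

\begin{lemma}\label{lem:main}
Let $2\le p<\infty$ and $r>0$, and let $w$ denote either $x$ or $y$. For both
averages in \eqref{eq:D},
\[
\E\sup_{\|A\|_{S_p}\le r}\bigl|\D\ip{Ax}{w}\bigr|\le r\,C_xC_w\,N^{-1/p},
\]
where $A$ ranges over compact operators from $\cH_x$ to $\cH_w$.
\end{lemma}

\section{The Learning Algorithm}

For completeness we recall why $\widehat T_N$ exists, following
\cite{ABEV,THD}. Let $\Pi_x$ and $\Pi_y$ be the orthogonal projections onto the
spans of the $x_n$ and of the $y_n$. Replacing $T$ by $\Pi_yT\Pi_x$ replaces
each residual $y_n-Tx_n$ by its projection, so $J$ does not increase. Nor does
any singular value, since $s_k$ is the distance in operator norm to the
operators of rank less than $k$. It therefore suffices to minimize the
continuous function $J$ over $\{T\in\cT_p:T=\Pi_yT\Pi_x\}$, which is a closed,
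bounded subset of a finite-dimensional space.

\section{Proofs of Formal Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:learn}}

This is the standard deduction from Theorem~\ref{thm:rad}. For every
$T\in\cT_p$,
\[
L(\widehat T_N)\le J(\widehat T_N)+\Delta_N\le J(T)+\Delta_N\le L(T)+2\Delta_N.
\]
McDiarmid's inequality \cite{McD} states that if a function $F$ of $N$
independent variables changes by at most $c$ when any one of them is changed,
then $F\le\E F+c\sqrt{(N/2)\log(1/\delta)}$ with probability at least
$1-\delta$. Since $0\le f_T\le(C_y+BC_x)^2$, it applies to $F=\Delta_N$ with
$c=(C_y+BC_x)^2/N$. Now use $\E\Delta_N\le2\rho_N$. \qed

\begin{remark}
The intermediate statement \cite[Theorem~1]{THD} has $R_N$ in place of
$\rho_N$. To obtain it, finish instead with the symmetrization inequality
$\E\Delta_N\le2R_N$ \cite{GZ}. Neither of our theorems uses this step.
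\end{remark}

\subsection{Proof of Theorem~\ref{thm:rad}}

For $p<2$ we have $\cT_p\subset\cT_2$, and $\rho_N$ is the same as for $p=2$.
So assume $p\ge2$, and expand
\[
f_T(x,y)=\|y\|^2+\ip{T^*Tx}{x}-2\operatorname{Re}\ip{Tx}{y}.
\]
If $T\in\cT_p$ has singular values $s_k$, those of $T^*T$ are
$s_k^2\le Bs_k$, so $\|T^*T\|_{S_p}\le B^2$. Apply \eqref{eq:two} to the first
term and Lemma~\ref{lem:main} to the other two:
\[
\E\sup_{T\in\cT_p}|\D f_T|
\le\frac{C_y^2}{\sqrt N}+B^2C_x^2N^{-1/p}+2BC_xC_yN^{-1/p}=\rho_N.
\]
The left side is $R_N$ for the first average in \eqref{eq:D}, and
$\frac12\E\Delta_N$ for the second. \qed

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:lemma}

Put $C=C_xC_w$ and $\theta=2/p\in(0,1]$. By scaling we may take $r=N^{1/p}$, so
that the bound to be proved is $C$. Given $A=\sum_ks_kv_ku_k^*$ with
$\sum_ks_k^p\le N$, write $A=A_0+A_1$, where
\[
A_0=\sum_k\min\{s_k,1-\theta\}\,v_ku_k^*,\qquad
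A_1=\sum_k\max\{s_k-(1-\theta),0\}\,v_ku_k^*.
\]
Clearly $\|A_0\|_{\op}\le1-\theta$. The inequality of arithmetic and geometric
means gives $s_k\le(1-\theta)+\theta s_k^{p/2}$, and so
$\|A_1\|_{S_2}^2\le\theta^2\sum_ks_k^p\le\theta^2N$. By \eqref{eq:hs}, the
first bound in \eqref{eq:two} and Cauchy--Schwarz,
\begin{align*}
\bigl|\D\ip{Ax}{w}\bigr|
&\le\bigl|\D\ip{A_0x}{w}\bigr|+\bigl|\ip{A_1}{\D(wx^*)}_{S_2}\bigr|\\
&\le(1-\theta)\,C+\theta\sqrt N\,\|\D(wx^*)\|_{S_2}.
\end{align*}
The last line does not depend on $A$. By the second bound in \eqref{eq:two},
applied to $\phi=wx^*$, its expectation is at most $(1-\theta)C+\theta C=C$.
\qed

\section{Conclusion}

Learnability of Schatten--von Neumann balls follows from the Hilbert--Schmidt
case by thresholding singular values. The argument never uses the rank of a
random operator, which is why it applies unchanged to the centered average in
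\eqref{eq:D}, where $\D(wx^*)$ may have infinite rank. Randomness enters
Theorem~\ref{thm:rad} only through \eqref{eq:two}. For the signed average these
two bounds remain true when each $z_n$ is a function of
$\sigma_1,\dots,\sigma_{n-1}$, so the same proof also gives the rate of
\cite{RST} for the sequential Rademacher complexity.

\end{document}
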